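\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bm}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Seroussi--Zeitouni Lower Bounds on the
Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bounds of Seroussi and Zeitouni on the
generalization error of an arbitrary estimator, for data produced by a random
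two-layer network whose input dimension and width are proportional to the
sample size. We apply the Cram\'er--Rao argument to the test label instead of
the weights. This yields a single bound, and a few lines of algebra show that
it dominates both of theirs. The proof covers every Lipschitz activation
function. Its tools are Gaussian integration by parts, the law of large
numbers and the classical Marchenko--Pastur theorem.
\end{abstract}

\section{Introduction}

How well can the output of a neural network be predicted from noisy examples,
if no restriction is placed on the learning algorithm? Seroussi and Zeitouni
\cite{SZ} studied this question for two-layer networks with Gaussian weights,
when the input dimension, the width and the sample size grow in proportion.
Their main theorem bounds the generalization error from below by the larger of
two explicit quantities, $B^{(1)}$ and $B^{(2)}$.

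Each of these comes from revealing one layer to the learner and applying the
Bayesian Cram\'er--Rao (CR) inequality \cite{GL} to the other. The work lies
in evaluating the two resulting traces. For $B^{(1)}$, a Fisher matrix indexed
by the first-layer weights is approximated in several stages. For $B^{(2)}$,
the proof uses El Karoui's operator norm estimates for kernel matrices
\cite{EK} and the asymptotics of Mei and Montanari \cite{MM} for the
log-determinant of a nonlinear random matrix.

Our proof needs neither evaluation. We attach a noisy label to the test input
and bound the Fisher information of the \emph{vector of labels} in the
direction of that label. Integration by parts shows that the score is linear in
the labels, up to an error governed by an explicit matrix. Since the samples
are exchangeable, only two entries of that matrix have to be estimated, and the
law of large numbers does this. The outcome is a lower bound $B^*$, given by a
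Marchenko--Pastur integral that is monotone in two parameters. We then check
that $B^{(1)}$ and $B^{(2)}$ are the same expression at smaller values of the
parameters.

\subsection{Related literature}

The value $B^*$ is not new. It is the Bayes error of a linear model in which
the nonlinear part of the activation acts as extra noise. Cui, Krzakala and
Zdeborov\'a \cite{CKZ} predicted by the replica method that the network has the
same Bayes error as this model. Camilli, Tieplova and Barbier \cite{CTB} proved
such an equivalence for widths much larger than the sample size, and Camilli,
Tieplova, Bergamin and Barbier \cite{CTBB} proved it in the proportional
regime. The latter paper treats any depth and general output channels, and
determines the error exactly. It interpolates between two inference problems,
proves concentration of the free entropy, and then passes from mutual
information to generalization error. Both \cite{CTB} and \cite{CTBB} assume an
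odd activation function, so they do not cover the theorem of \cite{SZ}. We
share with \cite{CTBB} the use of an independent copy of the weights and of the
near orthogonality of the inputs, but we use no posterior measure or free
entropy.

Our technique comes from Stein's method. The matrix $\Gamma$ below is a Stein
kernel, obtained from a classical Gaussian covariance identity (see \cite{BGH})
in the manner of Chatterjee \cite{Ch} and of Nourdin and Peccati \cite{NP}.
Formula \eqref{eq:score}, which expresses the score of a noisy vector through
its Stein kernel, is a version of a formula of Nourdin, Peccati and Swan
\cite{NPS1}, \cite[Eq.~(5)]{NPS2}; see also \cite[Proposition 2.4]{LNP}.
Stein's method has also been used to prove central limit theorems for wide
networks, see e.g.\ \cite{FHMNP}. The contribution of this paper is the
application of these ideas to the exchangeable vector of labels, together with
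the comparison \eqref{eq:three} of the three bounds. The Stein identities that
we need are proved below.

\subsection{Organization}

Section \ref{sec:model} fixes the model, Section \ref{sec:results} states the
results, and Section \ref{sec:proofs} proves them. Appendix \ref{sec:background}
contains the two classical facts that are used: the covariance identity and the
Marchenko--Pastur theorem.

\subsection{Notation}

Vectors are set in boldface, $|\bm a|$ is the Euclidean norm, and $\bm e_k$ is
the $k$th coordinate vector. We write $\|A\|_{\HS}$ for the Hilbert--Schmidt
norm of a matrix and $\|U\|_p=(\E|U|^p)^{1/p}$ for a random variable. The
letter $z$ denotes a standard Gaussian variable. For $\gamma>0$ and
$s_\pm=(1\pm\sqrt\gamma)^2$, the Marchenko--Pastur law is
\[
d\rho_\gamma(s)=\mathbf 1_{[s_-,s_+]}(s)
\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\gamma s}\,ds+(1-\gamma^{-1})_+\,\delta_0(ds).
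\]

\section{Model and problem statement}\label{sec:model}

The training set $Z$ consists of $M$ pairs
$(\bm x^{(k)},y^{(k)})\in\R^d\times\R$, where
\begin{equation}\label{eq:model}
y^{(k)}=f_{\bm\theta}(\bm x^{(k)})+\eps^{(k)},\qquad
f_{\bm\theta}(\bm x)=\frac1{\sqrt N}\,\bm w^{(2)}\cdot
\sigma\Big(\frac{W^{(1)}\bm x}{\sqrt d}\Big).
\end{equation}
Here $\bm\theta=(W^{(1)},\bm w^{(2)})\in\R^{N\times d}\times\R^N$, and $\sigma$
acts coordinatewise. Given a test input $\tilde{\bm x}$, the learner has to
predict $\tilde y=f_{\bm\theta}(\tilde{\bm x})$. An \emph{estimator} is any
measurable, square integrable function $\hat y=\hat y(\tilde{\bm x},Z)$. Its
generalization error is $\E(\tilde y-\hat y)^2$, the expectation being over
inputs, weights and noise.

\begin{assumption}\label{as:gauss}
The inputs $\bm x^{(k)},\tilde{\bm x}\sim\mathcal N(0,\sigma_x^2I_d)$, the
weights $W^{(1)}_{ij}\sim\mathcal N(0,\alpha^{-1})$ and
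$w^{(2)}_i\sim\mathcal N(0,\alpha_2^{-1})$, and the noises
$\eps^{(k)}\sim\mathcal N(0,\sigma_\eps^2)$ are independent. The constants
$\sigma_x,\sigma_\eps,\alpha,\alpha_2$ are positive and fixed.
\end{assumption}

\begin{assumption}\label{as:lip}
The activation function $\sigma:\R\to\R$ is Lipschitz.
\end{assumption}

Assumption \ref{as:gauss} is that of \cite{SZ}. Assumption \ref{as:lip} is
weaker than the one made there, that $\sigma$ and its first five derivatives be
bounded, and it admits the ReLU. We set $\sigma'=0$ on the null set where
$\sigma$ is not differentiable. With $v=\sigma_x/\sqrt\alpha$ and
$\phi(s)=\sigma(vs)$, put
\begin{equation}\label{eq:constants}
\eta_0=\Var\phi(z),\qquad \xi=(\E\phi'(z))^2,\qquad
\kappa=\eta_0-\xi,\qquad \lambda=\alpha_2\sigma_\eps^2 .
\end{equation}
Since $\E\phi'(z)=\Cov(z,\phi(z))$, we have $\kappa\ge0$, with equality exactly
when $\sigma$ is affine.

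\section{Main results}\label{sec:results}

The following is \cite[Theorem 3.1]{SZ}, under our weaker assumption on
$\sigma$. All $o(1)$ terms are uniform in the estimator.

\begin{theorem}\label{thm:SZ}
Let Assumptions \ref{as:gauss} and \ref{as:lip} hold, and let $M,N,d\to\infty$
with $N/d\to\beta_1\in(0,\infty)$ and $d/M\to\gamma_0\in(0,\infty)$. Then every
estimator satisfies
\[
\E(\tilde y-\hat y)^2\ge\max\big(B^{(1)},B^{(2)}\big)-o(1),
\]
where
\begin{align}
B^{(1)}&=\sigma_\eps^2\,\xi\int
\frac{1+\xi(1-\gamma_0^{-1})s/(\sigma_\eps^2\alpha_2)}
{\xi s+\alpha_2\sigma_\eps^2}\,d\rho_{\gamma_0^{-1}}(s),\label{eq:B1}\\
B^{(2)}&=\frac{\sigma_\eps}{\sqrt{\alpha_2\beta_1}}\,a_1
\Big(\frac{\xi}{1+\xi a_1a_2}+\eta_0-\xi\Big),\label{eq:B2}
\end{align}
and, with $u=\sigma_\eps\sqrt{\alpha_2\beta_1}$, the pair $(a_1,a_2)$ is the
positive solution of
\begin{equation}\label{eq:system}
\begin{aligned}
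a_1&=\beta_1\Big(u+(\eta_0-\xi)a_2+\frac{\xi a_2}{1+\xi a_1a_2}\Big)^{-1},\\
a_2&=\frac1{\gamma_0}\Big(u+(\eta_0-\xi)a_1+\frac{\xi a_1}{1+\xi a_1a_2}\Big)^{-1}.
\end{aligned}
\end{equation}
\end{theorem}

In \cite{SZ}, the positive numbers $a_1,a_2$ are written as the values
$m_1(u),m_2(u)$ of two analytic functions. Lemma \ref{lem:unique} confirms that
\eqref{eq:system} determines them.

We deduce Theorem \ref{thm:SZ} from a single stronger bound. Write
$\psi=1/\gamma_0$ and define, for $p,q\ge0$,
\begin{equation}\label{eq:T}
T(p,q)=\Big(\int\frac{d\rho_\psi(s)}{ps+q+\lambda}\Big)^{-1},\qquad
B(p,q)=\frac{T(p,q)-\lambda}{\alpha_2}.
\end{equation}
Both functions are strictly increasing in $p$ and in $q$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:gauss} and \ref{as:lip} hold, and let $M,N,d\to\infty$
with $d/M\to\gamma_0\in(0,\infty)$. Then every estimator satisfies
\[
\E(\tilde y-\hat y)^2\ge B^*-o(1),\qquad B^*:=B(\xi,\kappa).
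\]
\end{theorem}

Theorem \ref{thm:SZ} follows by monotonicity, because we show in Section
\ref{sec:compare} that
\begin{equation}\label{eq:three}
B^{(1)}=B(\xi,0),\qquad B^{(2)}=B(\tau\xi,\tau\kappa),\qquad
\text{where }\ \tau=\frac{ua_1}{\beta_1}\in(0,1].
\end{equation}

\begin{remark}
In Theorem \ref{thm:main}, the width $N$ may tend to infinity at any rate.
\end{remark}

\begin{remark}
The identities \eqref{eq:three} show what each of the two bounds gives up.
The bound $B^{(1)}$ drops the nonlinear part $\kappa$ of the signal, while
$B^{(2)}$ keeps both parts and shrinks them by a common factor.
\end{remark}

\subsection{Special cases}

\paragraph{Affine activation.} Here $\kappa=0$, so $B^*=B^{(1)}\ge B^{(2)}$.
This agrees with the tightness of $B^{(1)}$ for linear activation, noted in
\cite{SZ}.

\paragraph{Nonlinear activation.} If $\sigma$ is not affine then $\kappa>0$,
and $\tau<1$ by \eqref{eq:system}. Hence $B^*>\max(B^{(1)},B^{(2)})$, and
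neither bound of Theorem \ref{thm:SZ} is attained. We prove only a lower bound
here; for smooth odd activations, the matching upper bound is in \cite{CTBB}.

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $n=M+1$. Treat the test input as an $n$th sample, by setting
$\bm x^{(n)}=\tilde{\bm x}$ and $y^{(n)}=\tilde y+\eps^{(n)}$ with a fresh noise
$\eps^{(n)}\sim\mathcal N(0,\sigma_\eps^2)$. The rescaled labels
$Y_k=\sqrt{\alpha_2}\,y^{(k)}$ are
\[
Y_k=\frac1{\sqrt N}\sum_{i=1}^Nc_i\,\phi(\bm w_i\cdot\bm r_k)
+\sqrt\lambda\,\zeta_k,\qquad
\bm r_k=\frac{\bm x^{(k)}}{\sigma_x\sqrt d},\qquad 1\le k\le n,
\]
where $\bm c\in\R^N$, $\bm w_1,\dots,\bm w_N\in\R^d$ and $\bm\zeta\in\R^n$ are
independent standard Gaussian vectors. Since $\zeta_n$ is independent of
$(\tilde y,\hat y)$, the residual $R=Y_n-\sqrt{\alpha_2}\,\hat y$ satisfies
\begin{equation}\label{eq:residual}
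\E R^2=\alpha_2\,\E(\tilde y-\hat y)^2+\lambda .
\end{equation}
We must therefore show that $\E R^2\ge T(\xi,\kappa)-o(1)$. Write $\E_0$ for
expectation conditional on $\bm r_1,\dots,\bm r_n$ and $\bm c$, and put
$\bar{\bm Y}=\bm Y-\E_0\bm Y$.

\paragraph{Construction of a score.}
For each neuron, take a copy $\bm w_i'$ of $\bm w_i$ and a uniform variable
$t_i\in[0,1]$, all independent of each other and of everything else. Set
$\hat{\bm w}_i=t_i\bm w_i+(1-t_i^2)^{1/2}\bm w_i'$, and define the $n\times n$
matrices
\[
G_{kl}=\bm r_k\cdot\bm r_l,\qquad
H_{kl}=\frac1N\sum_{i=1}^Nc_i^2\,\phi'(\bm w_i\cdot\bm r_k)\,
\phi'(\hat{\bm w}_i\cdot\bm r_l),\qquad
\Gamma_{kl}=G_{kl}H_{kl}+\lambda\delta_{kl},
\]
\[
C=\xi G+(\kappa+\lambda)I_n,\qquad \Delta=\Gamma-C .
\]
We use two facts, proved in Lemmas \ref{lem:stein} and \ref{lem:lln} below.
First, for $\bm h\in\R^n$ and $g\in C^1(\R^n)$ with bounded gradient, both
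allowed to depend on the conditioned variables,
\begin{equation}\label{eq:stein}
\E_0\big[(\bm h\cdot\bar{\bm Y})\,g(\bm Y)\big]
=\E_0\big[\nabla g(\bm Y)\cdot\Gamma\bm h\big].
\end{equation}
Second,
\begin{equation}\label{eq:small}
n^{-1}\,\E\|\Delta\|_{\HS}^2\to0 .
\end{equation}

Choose $\bm h=C^{-1}\bm e_n$, so that $\Gamma\bm h=\bm e_n+\Delta\bm h$, and let
\[
U=\bm h\cdot\bar{\bm Y},\qquad
V=\lambda^{-1/2}\,\bm\zeta\cdot\Delta\bm h,\qquad S=U-V .
\]
These variables are square integrable, because $C\succeq\lambda I_n$. The vector
$\Delta\bm h$ does not involve $\bm\zeta$, so integration by parts in $\bm\zeta$
gives $\E_0[Vg(\bm Y)]=\E_0[\nabla g(\bm Y)\cdot\Delta\bm h]$. Subtracting this
from \eqref{eq:stein}, we get
\begin{equation}\label{eq:score}
\E_0\big[S\,g(\bm Y)\big]=\E_0\big[\partial_ng(\bm Y)\big].
\end{equation}

\paragraph{The CR argument.}
We apply \eqref{eq:score} twice. For $g(\bm Y)=Y_n-\chi(Y_1,\dots,Y_M)$ with
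$\chi\in C_c^\infty(\R^M)$, it reads $\E_0[Sg(\bm Y)]=1$. As $C_c^\infty(\R^M)$
is dense in $L^2$ of any Borel probability measure on $\R^M$, the same holds
whenever $\E_0\chi(Y_1,\dots,Y_M)^2<\infty$. For almost every value of the
conditioned variables, $R$ has this form. Hence $\E[SR]=1$, and
$\|R\|_2\ge1/\|S\|_2$.

For $g(\bm Y)=U$, \eqref{eq:score} gives $\E[SU]=J$, where $J=\E(C^{-1})_{nn}$.
Thus
\[
\|S\|_2^2=J-\E[SV]\le J+\|S\|_2\|V\|_2 ,
\]
which implies $\|S\|_2\le\sqrt J+\|V\|_2$. Altogether,
\begin{equation}\label{eq:CR}
\E R^2\ge\big(\sqrt J+\|V\|_2\big)^{-2}.
\end{equation}

\paragraph{Evaluation of the bound.}
The $n$ inputs are exchangeable, so the joint law of $(C,\Delta)$ is invariant
under simultaneous permutations of rows and columns. Together with
\eqref{eq:small}, this gives
\[
\lambda\,\E V^2=\E|\Delta C^{-1}\bm e_n|^2
=\frac1n\,\E\|\Delta C^{-1}\|_{\HS}^2
\le\frac{\E\|\Delta\|_{\HS}^2}{\lambda^2n}\to0 .
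\]
Together with the Marchenko--Pastur theorem (Theorem \ref{thm:MP}), it gives
\[
J=\frac1n\,\E\Tr C^{-1}\to\int\frac{d\rho_\psi(s)}{\xi s+\kappa+\lambda}
=\frac1{T(\xi,\kappa)} .
\]
The right side of \eqref{eq:CR} does not depend on $\hat y$ and tends to
$T(\xi,\kappa)$. By \eqref{eq:residual}, the theorem follows. \qed

\medskip
It remains to prove the two facts.

\begin{lemma}\label{lem:stein}
Identity \eqref{eq:stein} holds almost surely.
\end{lemma}

\begin{proof}
By linearity we may take $\bm h=\bm e_l$. With
$F(\bm w)=\phi(\bm w\cdot\bm r_l)$,
\[
\bar Y_l=\sum_{i=1}^N\frac{c_i}{\sqrt N}\big(F(\bm w_i)-\E_0F(\bm w_i)\big)
+\sqrt\lambda\,\zeta_l .
\]
Almost surely no $\bm r_k$ vanishes. Then, as a function of $\bm w_i$ alone,
$g(\bm Y)$ is Lipschitz, and its gradient is almost everywhere equal to
$N^{-1/2}c_i\sum_k\partial_kg(\bm Y)\,\phi'(\bm w_i\cdot\bm r_k)\,\bm r_k$.
By the covariance identity (Lemma \ref{lem:cov}) in the variable $\bm w_i$, the
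$i$th summand of $\bar Y_l$ contributes to $\E_0[\bar Y_l\,g(\bm Y)]$ the amount
\[
\frac{c_i^2}N\sum_{k=1}^nG_{kl}\,\E_0\big[\partial_kg(\bm Y)\,
\phi'(\bm w_i\cdot\bm r_k)\,\phi'(\hat{\bm w}_i\cdot\bm r_l)\big].
\]
The noise term contributes $\lambda\,\E_0[\partial_lg(\bm Y)]$, by integration
by parts in $\zeta_l$. The total is
$\sum_k\E_0[\partial_kg(\bm Y)\,\Gamma_{kl}]$.
\end{proof}

\begin{lemma}\label{lem:lln}
In the regime of Theorem \ref{thm:main}, \eqref{eq:small} holds.
\end{lemma}

\begin{proof}
By exchangeability,
\[
\frac1n\,\E\|\Delta\|_{\HS}^2
=\E\big(G_{11}(H_{11}-\xi)-\kappa\big)^2
+M\,\E\big[G_{12}^2(H_{12}-\xi)^2\big].
\]
We have $G_{11}\to1$ in $L^4$, and $\E G_{12}^4=3d^{-2}\,\E G_{11}^2\le9d^{-2}$,
so that $M\|G_{12}\|_4^2$ is bounded. By the Cauchy--Schwarz inequality, it
suffices to show that $H_{11}\to\eta_0$ and $H_{12}\to\xi$ in $L^4$. Let $K$ be
the Lipschitz constant of $\phi$. As $|H_{kl}|\le K^2N^{-1}\sum_ic_i^2$ is
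bounded in $L^8$, convergence in probability is enough.

Given the inputs, $H_{kl}$ is an average of $N$ i.i.d.\ terms, so its
conditional variance is at most $3K^4/N$. Its conditional mean is
$\mu(G_{kk},G_{ll},G_{kl})$, where
\[
\mu(s_1,s_2,b)=\int_0^1\E\big[\phi'(X_t)\phi'(X_t')\big]\,dt,\qquad
(X_t,X'_t)\sim\mathcal N\left(0,\begin{pmatrix}s_1&tb\\ tb&s_2\end{pmatrix}\right).
\]
At the points $(1,1,0)$ and $(1,1,1)$, this covariance matrix is nonsingular
for every $t<1$, so the Gaussian density depends continuously on $(s_1,s_2,b)$
in $L^1(\R^2)$. Since $|\phi'|\le K$, dominated convergence shows that $\mu$ is
continuous at both points. Also $G_{kl}\to\delta_{kl}$ in probability for
$k,l\in\{1,2\}$. Therefore, in probability,
\[
H_{12}\to\mu(1,1,0)=(\E\phi'(z))^2=\xi,\qquad
H_{11}\to\mu(1,1,1)=\Var\phi(z)=\eta_0 ,
\]
where $\mu(1,1,1)$ is evaluated by Lemma \ref{lem:cov} in dimension one.
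\end{proof}

\subsection{Proof of Theorem \ref{thm:SZ}}\label{sec:compare}

We have to verify \eqref{eq:three}. The number $T(p,q)$ solves
\begin{equation}\label{eq:fixed}
T=\lambda+q+\frac{p}{1+\psi p/T}.
\end{equation}
This is trivial for $p=0$. For $p>0$ it is \eqref{eq:MP} at $x=(\lambda+q)/p$,
where $m=p/T(p,q)$. There is no other positive solution: dividing
\eqref{eq:fixed} by $T$ gives $1=(\lambda+q)/T+p/(T+\psi p)$, whose right side
is strictly decreasing in $T$.

\paragraph{Evaluation of $B^{(1)}$.}
Let $T=T(\xi,0)$. By \eqref{eq:B1},
\[
\alpha_2B^{(1)}
=\xi\int\Big(1-\psi+\frac{\psi\lambda}{\xi s+\lambda}\Big)d\rho_\psi(s)
=\xi-\frac{\psi\xi}{T}\,(T-\lambda)=T-\lambda ,
\]
the last step because $\xi=(T-\lambda)(1+\psi\xi/T)$ by \eqref{eq:fixed}.
Hence $B^{(1)}=B(\xi,0)$.

\paragraph{Evaluation of $B^{(2)}$.}
Let $D=\kappa+\xi/(1+\xi a_1a_2)\ge0$, and recall that $\tau=ua_1/\beta_1$ and
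$u^2=\lambda\beta_1$. Then \eqref{eq:B2} and \eqref{eq:system} read
\[
\alpha_2B^{(2)}=\tau D,\qquad a_1(u+Da_2)=\beta_1,\qquad a_2(u+Da_1)=\psi .
\]
The second equation gives $0<\tau\le1$. By the third, the number
$T=\lambda+\tau D$ satisfies
\[
T=\frac u{\beta_1}\,(u+Da_1)=\frac{u\psi}{\beta_1a_2}=\frac{\psi\tau}{a_1a_2}.
\]
Substituting $a_1a_2=\psi\tau/T$ in the definition of $D$, we obtain
\[
T=\lambda+\tau\kappa+\frac{\tau\xi}{1+\psi\tau\xi/T}.
\]
This is \eqref{eq:fixed} with $(p,q)=(\tau\xi,\tau\kappa)$. Hence
$T=T(\tau\xi,\tau\kappa)$, that is, $B^{(2)}=B(\tau\xi,\tau\kappa)$.

Since $B$ is increasing in both arguments, $\max(B^{(1)},B^{(2)})\le B^*$, and
Theorem \ref{thm:main} completes the proof. \qed

\subsection{An auxiliary lemma}

The argument above applies to any positive solution of \eqref{eq:system}. The
next lemma serves only to show that $B^{(2)}$ is well defined.

\begin{lemma}\label{lem:unique}
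For $u>0$, the system \eqref{eq:system} has exactly one solution with
$\Re a_1,\Re a_2>0$, and this solution is real.
\end{lemma}

\begin{proof}
With $x=a_1a_2$ and $Q(x)=\kappa x+\xi x/(1+\xi x)$, the system reads
$ua_1=\beta_1-Q(x)$, $ua_2=\psi-Q(x)$. Thus $a_1$ and $a_2$ have a common
imaginary part $b$, and
\[
ub=-\Im Q(x)=-\big(\kappa+\xi|1+\xi x|^{-2}\big)(\Re a_1+\Re a_2)\,b,
\]
which forces $b=0$. Positive solutions correspond to the roots $x>0$ of
$u^2x=(\beta_1-Q(x))_+(\psi-Q(x))_+$. The right side is continuous,
nonincreasing and positive at $0$, so there is exactly one root.
\end{proof}

\appendix

\section{Background: the covariance identity and the Marchenko--Pastur
law}\label{sec:background}

The following identity is classical, see \cite{BGH}. We include its proof.

\begin{lemma}\label{lem:cov}
Let $\bm w,\bm w'$ be standard Gaussian vectors in $\R^d$ and let $t$ be uniform
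on $[0,1]$, all independent. Put $\hat{\bm w}=t\bm w+\sqrt{1-t^2}\,\bm w'$. For
Lipschitz functions $F,g:\R^d\to\R$,
\[
\Cov\big(F(\bm w),g(\bm w)\big)=\E\big[\nabla F(\hat{\bm w})\cdot\nabla g(\bm w)\big].
\]
\end{lemma}

\begin{proof}
Under mollification, a Lipschitz function converges uniformly and its gradient
converges boundedly almost everywhere. We may therefore assume that $F$ and $g$
are smooth, with bounded first and second derivatives. Let
$\bm w_s=s\bm w+\sqrt{1-s^2}\,\bm w'$ and $\Phi(s)=\E[F(\bm w_s)g(\bm w)]$. The
function $\Phi$ is continuous on $[0,1]$, and the covariance equals
$\Phi(1)-\Phi(0)$. For $s<1$,
\[
\Phi'(s)=\E\Big[g(\bm w)\,\nabla F(\bm w_s)\cdot
\Big(\bm w-\frac{s\,\bm w'}{\sqrt{1-s^2}}\Big)\Big]
=\E\big[\nabla F(\bm w_s)\cdot\nabla g(\bm w)\big].
\]
Here we integrated by parts in $\bm w$ and in $\bm w'$; the two terms
$\pm s\,\E[g(\bm w)\Tr\nabla^2F(\bm w_s)]$ cancel. Now integrate over $s$.
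\end{proof}

\begin{theorem}[{\cite{MP}; see \cite[Chapter 3]{BS}}]\label{thm:MP}
Let $G$ be the Gram matrix of $n$ independent $\mathcal N(0,I_d/d)$ vectors, and
let $n,d\to\infty$ with $n/d\to\psi\in(0,\infty)$. Then
$n^{-1}\E\Tr f(G)\to\int f\,d\rho_\psi$ for every bounded continuous function
$f$ on $[0,\infty)$. For $x>0$, the integral $m=\int(s+x)^{-1}d\rho_\psi(s)$
satisfies
\begin{equation}\label{eq:MP}
\frac1m=x+\frac1{1+\psi m}.
\end{equation}
\end{theorem}

\end{document}
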